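# EXPONENTIAL LOWER BOUNDS FOR HERSKOVITS' INTERIOR POINT ALGORITHM ON LINEAR PROGRAMS IN THREE VARIABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Herskovits' interior point algorithm deflects a descent direction towards the interior in order to keep the step length away from zero. We show that this deflection can make the algorithm exponentially slow on linear programs in three variables that satisfy all the hypotheses of its convergence theorem. We take equal deflection weights, equal initial multipliers, and either of the two original multiplier updates.

When the backtracking factor exceeds 1/2, we construct programs with $m$ constraints on which halving the optimality gap takes $m^{\Omega(m)}$ iterations. This holds for all bounded, uniformly positive definite Hessian estimates. The starting points fill a ball whose radius and distance to the boundary are inverse polynomial in $m$.

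For an arbitrary backtracking factor, the first order version with fixed weights needs $\Omega(1/\delta)$ iterations on programs with a fixed constraint matrix, from starting points at distance of order $\delta$ from the boundary. Here $\delta$ measures the regularity of the constraints. An upper bound, valid also for nonlinear problems, shows that this order in $\delta$ is exact for reaching a fixed small stationarity tolerance.

## 1. Introduction

We study the number of iterations that the algorithm of Herskovits [7, 8] spends on the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\qquad x\in R^n,\ g(x)\in R^m. \tag{1.1}$$

Each iteration computes a descent direction $d_0$, adds a deflection $\rho d_1$, and backtracks along the sum by a factor $\nu\in(0,1)$. Lemma 4.5 of [7] bounds the resulting step lengths away from zero, and Theorem 4.7 deduces that accumulation points are Karush-Kuhn-Tucker points. The hypotheses on the problem are a compact level set with strictly feasible interior, Lipschitz gradients, independent active gradients, and an isolation condition on the stationary points. Related algorithms have global and local convergence theorems [3, 11, 13].

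We prove that the theorem of [7] cannot be improved to a polynomial iteration bound, even for linear programs with $n=3$. The lower bounds concern the algorithm with equal deflection weights, equal initial multipliers, and either multiplier update of [7].

* If $\nu>1/2$, there are programs on which $m^{m/21}$ iterations do not halve the optimality gap (Theorem 5.1). The magnitudes of the coefficients, the diameter, and the inverse distance from the starting point to the boundary are polynomial in $m$. The Hessian estimates may be chosen freely within fixed bounds.
* For every $\nu$, the first order version with fixed weights needs $2^{\Omega(L)}$ iterations on some programs with a fixed number of constraints, whose data and starting point have $O(L)$ bits (Theorem 5.2).
* The second family attains the worst possible dependence on the regularity of the constraints, even among nonlinear problems (Section 6).

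These programs are easy for other methods. Their feasible sets have $O(m)$ vertices. In the first family a short step barrier method halves the gap, from the same points, in $O(\sqrt m\log m)$ iterations [12].

The classical examples of exponential behaviour of interior methods use a growing dimension. This is the case for affine scaling trajectories [10], for central paths bent by redundant constraints [6], and for the lower bounds on path following in [1, 2]. Path following methods also remain polynomial in the bit length. Small examples of nonconvergence are known for other interior methods [4, 9, 14], and Bregman methods can linger near spurious stationary points [5]. In our examples the algorithm does converge, and $\|d_0\|$ keeps the same order of magnitude throughout the slow iterations. We know of no published exponential lower bound for the algorithm of [7].

Two ideas are borrowed. Redundant constraints are used to steer an interior method in [6], and a zigzag of long steps in a symmetric polyhedron is the basis of Mascarenhas' example [9].

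Section 2 recalls the algorithm and explains the mechanism. Section 3 defines a basic example, which is analysed in Section 4. The two lower bounds are obtained from it in Section 5, and the upper bound is proved in Section 6.

## 2. The algorithm

**Notation**

We write $s_i=-g_i(x)$ for the slacks and $a_i=-\nabla g_i(x)$ for their gradients. The feasible set is $\Omega$, the optimal value is $f^*$, and a point is *interior* if all its slacks are positive. Arithmetic is exact.

After the dual variables are eliminated from its two linear systems, Algorithm I of [7] reads as follows.

**ALGORITHM**

*Parameters.* $\alpha,\eta,\nu\in(0,1)$ and $\varphi>0$.

*Data.* An interior point $x$, positive vectors $\lambda,\omega\in R^m$, and a symmetric positive definite matrix $B$.

*Step 1.* With $W=B+\sum_i(\lambda_i/s_i)a_ia_i^t$, solve

$$Wd_0=-\nabla f,\qquad Wd_1=\sum_i(\lambda_i\omega_i/s_i)\,a_i, \tag{2.1}$$

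and put

$$\lambda_{0i}=-\lambda_i\,a_i^td_0/s_i,\qquad \lambda_{1i}=\lambda_i(\omega_i-a_i^td_1)/s_i. \tag{2.2}$$

Stop if $d_0=0$. Let $\rho=\varphi\|d_0\|^2$. If $d_1^t\nabla f>0$, replace $\rho$ by $\min\{\rho,\ (\alpha-1)d_0^t\nabla f/d_1^t\nabla f\}$. Put $d=d_0+\rho d_1$ and $\bar\lambda=\lambda_0+\rho\lambda_1$.

*Step 2.* Take the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that $f(x+td)\le f(x)+t\eta\,d^t\nabla f$ and, for each $i$,

$$s_i(x+td)>0\ \text{ if }\bar\lambda_i\ge0,\qquad s_i(x+td)\ge s_i(x)\ \text{ if }\bar\lambda_i<0.$$

*Step 3.* Replace $x$ by $x+td$, update $\lambda,\omega,B$, and repeat. ■

The following assumptions are in force until the end of Section 5.

**Assumptions**

*A1.* All eigenvalues of $B$ lie in a fixed interval $[\sigma_1,\sigma_2]$, with $\sigma_1>0$.

*A2.* At each iteration all the $\omega_i$ have a common value $\bar\omega\in[\omega_1,\omega_2]$, with $\omega_1>0$.

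*A3.* The initial multipliers have a common value. They are updated by one of the rules (5.1) and (5.2) of [7]:

* (R1) $\lambda_i=\max\{\lambda_{0i},\varepsilon\|d_0\|^2\}$, raised to $\lambda^I$ if it is smaller than $\lambda^I$ and $s_i\le\beta$;
* (R2) $\lambda_i=\min\{1/s_i,\lambda^S\}$.

The parameters, the initial multiplier and the positive numbers $\sigma_1,\sigma_2,\omega_1,\omega_2,\varepsilon,\beta,\lambda^I,\lambda^S$ are the *constants of the algorithm*. They are fixed before the problem is chosen.

Step 1 and A1 give

$$Bd_0+\nabla f=\sum_i\lambda_{0i}a_i,\qquad Bd_1=\sum_i\lambda_{1i}a_i, \tag{2.3}$$

$$a_i^td=\rho\omega_i-s_i\bar\lambda_i/\lambda_i, \tag{2.4}$$

$$d^t\nabla f\le\alpha\,d_0^t\nabla f\le-\alpha\sigma_1\|d_0\|^2. \tag{2.5}$$

On a linear program the test on $f$ in Step 2 always holds. By (2.4), a slack with $\bar\lambda_i<0$ increases along $d$. Hence $t$ is the largest number in $\{1,\nu,\nu^2,\dots\}$ for which $x+td$ is interior.

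The examples rest on the fact that $d_1$ minimizes

$$q^tBq+\sum_i(\lambda_i/s_i)(a_i^tq-\omega_i)^2$$

over $q$. It thus tries to make all the small slacks grow at the prescribed rates. We let the iterates travel along a V-shaped groove with a narrow flat floor, where these demands conflict. The least squares compromise points across the groove, so the opposite wall limits the step. Redundant constraints just under the floor tilt each crossing slightly downwards, and this keeps the iterates in the groove. They follow the floor even when it becomes exponentially narrow.

## 3. A basic example

Write $x=(\xi,y,z)$, where $\xi$ runs across the groove, $y$ is the height and $z$ runs along the groove. Let $N$ be a large integer, let $Z\ge4$, and let $\gamma\in[\nu N^{-30},N^{-30}]$.

Take $J\le N^2$ affine functions $\ell_j(z)$ and put $h=\max_j\ell_j$. We require, for all $z\in[0,Z]$:

* (H1) $h(z)>0$, and $|\ell_j(z)|\le N^{-70}$ for all $j$;
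* (H2) at most three indices $j$ satisfy $\ell_j(z)>h(z)/2$;
* (H3) $|\ell_j'|\le N^2\max\{h(z),-\ell_j(z)\}$ for all $j$.

**PROBLEM P.** Minimize $f=-\gamma(\xi+z)$, subject to the nonnegativity of the slacks

$$y\pm\xi, \tag{3.1}$$

$$(1+N^{-2})y\pm\xi,\qquad\text{each repeated }N^2\text{ times}, \tag{3.2}$$

$$N^7\big(y-\ell_j(z)\big)\qquad\text{for each }j, \tag{3.3}$$

$$N^7\big(y-(1-N^{-2})\ell_j(z)\big)\pm N^3\xi\qquad\text{for each }j, \tag{3.4}$$

$$(1-y)/N,\qquad z/N,\qquad (Z-z)/N. \tag{3.5}$$

■

There are $m=2N^2+3J+5$ constraints. We call (3.1) the *walls*, (3.3) the *floors*, and (3.1)–(3.4) together the *groove constraints*. Constraints (3.1), (3.3) and (3.5) define the polytope

$$\Omega=\{x:\ |\xi|\le y,\ \ h(z)\le y\le1,\ \ 0\le z\le Z\}.$$

On this set the slacks (3.2) are at least $N^{-2}y$ and the slacks (3.4) are at least $(N^5-N^3)y$. Since $y>0$, these constraints are never active. The optimal value is $f^*=-\gamma(Z+1)$.

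We describe the position in the cross section by

$$p=\xi/y,\qquad \theta=1-h(z)/y.$$

Let $p_0\in(0,1/2)$ be a number depending only on $\nu$. It will be chosen in Theorem 4.4.

**Definitions**

*Definition 3.1.* The *trap* is the set

$$T=\{x:\ y>0,\ \ p_0\le|p|<1,\ \ N^{-4}\le\theta\le N^{-2},\ \ 1\le z\le Z-1\}.$$

*Definition 3.2.* The vector $\lambda$ is *level* if all groove constraints have the same multiplier $\lambda^*$, the other three multipliers lie in $(0,\lambda^*]$, and $\lambda^*$ is $\lambda^I$, $\lambda^S$ or the initial multiplier.

Points of $T$ are interior and satisfy $y\le2h(z)\le2N^{-70}$. Since $f(x)-f^*=\gamma(Z+1-z-\xi)$, it follows that

$$f(x)-f^*>\tfrac12\big(f(x^0)-f^*\big)\qquad\text{if }x^0,x\in T\text{ and }x\text{ has }z\le Z/2. \tag{3.6}$$

## 4. Confinement of the iterates

We first compute the deflection in a cross section, then compare it with the true search direction, and finally examine the line search.

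In this section the constants hidden in $O(\cdot)$ depend only on the constants of the algorithm. We write $u\asymp v$ when $u/v$ lies between two such positive constants. The integer $N$ exceeds a threshold that also depends only on the constants of the algorithm. For $q\in R^3$, we denote by $\hat q$ its first two components and by $q_z$ the third.

Define the matrix $M$ and the vector $D=(D_\xi,D_y)$ by

$$M=\sum_{\rm groove}\hat a_i\hat a_i^t/s_i,\qquad MD=\sum_{\rm groove}\hat a_i/s_i. \tag{4.1}$$

The wall slacks are at most $2y$, so the walls alone give $M\succeq I/y$.

**Lemma 4.1.** At every $x\in T$,

$$D_\xi=-p\,(1+O(1/N)),\qquad D_y=O(N^{-6}).$$

Moreover, $D_y\ge N^{-7}/2$ if $\theta\le2N^{-4}$, and $D_y\le-N^{-7}$ if $\theta\ge N^{-2}/2$.

*Proof.* Put $X=N^7D_y$, $b=N^{-4}$, and

$$u_j=1-\ell_j/y,\qquad r_j=N^{-2}+(1-N^{-2})u_j,\qquad \Delta_j=r_j^2-b^2p^2.$$

The slacks (3.3) and (3.4) equal $N^7yu_j$ and $N^7y(r_j\pm bp)$. We have $\min_ju_j=\theta$ and $r_j\ge N^{-2}$, so that $\Delta_j\asymp r_j^2$. Consider the sums

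$$U=\sum_j\Big(\frac1{u_j}+\frac{2(r_j-b^2p^2)}{\Delta_j}\Big),\quad V=\sum_j\frac{2(1-r_j)}{\Delta_j},\quad R_1=\sum_j\frac{2r_j}{\Delta_j},\quad R_2=\sum_j\frac2{\Delta_j}.$$

An index with $\ell_j\le h/2$ has $u_j,r_j\ge1/2$ and contributes $O(1)$ to each sum. There are at most $N^2$ such indices. By (H2) there are at most three others. They have $r_j<1$, and one of them has $u_j=\theta$ and $r_j\le2N^{-2}$. Since $1/\theta\ge N^2$, we obtain

$$U\asymp1/\theta,\qquad V\asymp N^4,\qquad R_1=O(N^2),\qquad R_2=O(N^4). \tag{4.2}$$

Write (4.1) as

$$\sum_{\rm groove}(y/s_i)(\hat a_i^tD-1)\,\hat a_i=0. \tag{4.3}$$

Consider the first component of (4.3). A pair of slacks $ky\pm\xi$ contributes $2(kD_\xi+p-kpD_y)/(k^2-p^2)$. A pair (3.4) contributes $2\big(N^{-1}r_jD_\xi-b^2p(X-1)\big)/\Delta_j$. The floors contribute nothing.

Let $\mu$ and $\mu'$ be the sums of $2/(k^2-p^2)$ and $2k/(k^2-p^2)$ over the $N^2+1$ pairs (3.1) and (3.2). Then $\mu\ge N^2$, $\mu'=\mu(1+O(N^{-2}))$, and

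$$(\mu'+R_1/N)\,D_\xi=-p\,\big[\mu-\mu'N^{-7}X-N^{-8}R_2(X-1)\big].$$

Dividing by $\mu$ and using (4.2), we get

$$D_\xi=-p\,\big[1+O(1/N)+O(N^{-6})X\big]. \tag{4.4}$$

Next take the scalar product of (4.3) with $(p,1)$. A pair $ky\pm\xi$ contributes $2(kD_y-1)$, and a floor contributes $(X-1)/u_j$. A pair (3.4) contributes

$$\sum_\pm\frac{1\pm bp}{r_j\pm bp}\,(X-1\pm N^3D_\xi)=\frac{2(r_j-b^2p^2)}{\Delta_j}(X-1)-\frac{2(1-r_j)}{\Delta_j}\,\frac{pD_\xi}{N}.$$

Therefore

$$U(X-1)+2(N^2+2)N^{-7}X-2(N^2+1)=pD_\xi V/N.$$

Substitution of (4.4) gives

$$\big(U+O(N^{-3})\big)X=U+2(N^2+1)-p^2VN^{-1}(1+O(1/N)).$$

Because $|p|\ge p_0$, the last term has order $N^3$ and dominates $2(N^2+1)$. Division by $U$ yields

$$\big(1+O(N^{-5})\big)X=1-\kappa N^3\theta,\qquad\text{with }\kappa\asymp1.$$

Hence $X=O(N)$ throughout $T$. For large $N$ we also have $X\ge1/2$ when $\theta\le2N^{-4}$, and $X\le-1$ when $\theta\ge N^{-2}/2$. The estimate of $D_\xi$ now follows from (4.4). ■

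Thus $D$ is almost horizontal, and its small vertical part pushes $\theta$ away from both ends of its range. The estimates remain uniform as $x$ approaches a wall.

**Lemma 4.2.** Let $x\in T$ and let $\lambda$ be level. Then

$$\|d_0\|=(1+O(1/N))\,\gamma/B_{33},\qquad \rho=\varphi\|d_0\|^2,\qquad \max_i|\lambda_{0i}|=O(N^{-2}),$$

$$\hat d=\rho\bar\omega\,\big(D+O(N^{-25})\big),\qquad 0<d_z=O(N^{30}\rho).$$

*Proof.* In $T$ we have $y-\ell_j\ge N^{-4}y$ and $y-\ell_j\ge-\ell_j$. By (H3), $|\ell_j'|\le N^6(y-\ell_j)$. Each slack (3.4) is at least $N^7yr_j/2\ge N^7(y-\ell_j)/4$. Consequently every constraint other than the two walls satisfies

$$\|\hat a_i\|/s_i=O(N^4/y),\qquad |a_{iz}|/s_i=O(N^6). \tag{4.5}$$

The walls have $a_{iz}=0$. There are $O(N^2)$ constraints, all with $\|a_i\|=O(N^7)$. By (H1) and (H3), the groove constraints have $|a_{iz}|\le N^{-61}$. The constraints (3.5) contribute $O(1/N)$ to $W$. It follows that

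$$W=\lambda^*\begin{bmatrix}M&0\\0&0\end{bmatrix}+E,\qquad \|E\|=O(N^{15}),\qquad W_{33}=B_{33}+O(1/N).$$

Suppose that $Wq=w$. Since $W\succeq\sigma_1I$, $M\succeq I/y$ and $\lambda^*M\hat q=\widehat{w-Eq}$, we have

$$\|q\|=O(\|w\|),\qquad \|\hat q\|=O(N^{15}y\|w\|). \tag{4.6}$$

Applied to $d_0$, this gives $\hat d_0=O(N^{15}y\gamma)$. The third equation for $d_0$ then reads $W_{33}d_{0z}=\gamma+O(N^{30}y\gamma)$. As $y\le2N^{-70}$, both $d_{0z}$ and $\|d_0\|$ equal $(1+O(1/N))\gamma/B_{33}$.

By (2.2) and (4.5), $\lambda_{0i}=O(N^{19}\gamma)$ for all constraints except possibly the walls. The wall gradients are $(\pm1,1,0)$, so the first identity in (2.3) bounds their two multipliers by $O(N^2\cdot N^7\cdot N^{19}\gamma)=O(N^{-2})$.

Put $d^*=\bar\omega(D_\xi,D_y,0)$, which is $O(1)$ by Lemma 4.1. By (4.1) and (4.5), the right side of the system for $d_1$ is $\lambda^*\bar\omega(MD,0)+O(N^8)$. Hence $W(d_1-d^*)=O(N^8)-Ed^*=O(N^{15})$, and (4.6) gives

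$$d_1=O(N^{15}),\qquad \hat d_1=\bar\omega D+O(N^{30}y).$$

In particular $d_1^t\nabla f=O(N^{-15})$, whereas $-d_0^t\nabla f\ge\sigma_1\|d_0\|^2$. For large $N$, Step 1 therefore leaves $\rho=\varphi\|d_0\|^2\asymp\gamma^2$.

Finally, $\hat d_0/\rho=O(N^{45}y)=O(N^{-25})$, which gives the formula for $\hat d$. Also $d_z=d_{0z}+O(N^{15}\gamma^2)\asymp\gamma$, and $\gamma=O(N^{30}\rho)$. ■

We measure a step $t$ on the scale of the groove by $\tau=t\rho\bar\omega/y$. A superscript $+$ denotes the next iterate.

**Lemma 4.3.** Let $x\in T$ and let $\lambda$ be level. The accepted step satisfies

$$\tau\asymp1,\qquad |p|\tau\ge\nu(1+|p|)-O(1/N),\qquad p^+=p(1-\tau)+O(1/N), \tag{4.7}$$

$$N^{-4}\le\theta^+\le N^{-2},\qquad 0<z^+-z=O(N^{30}h(z)). \tag{4.8}$$

*Proof.* Consider the points of the search ray with $0\le\tau\le3/p_0$. By Lemmas 4.1 and 4.2,

$$\xi(\tau)=yp\,[1-\tau(1+O(1/N))],\qquad y(\tau)=y\,[1+\tau(D_y+O(N^{-25}))],$$

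and $0\le z(\tau)-z=O(N^{30}y\tau)$. Condition (H3) implies that $\log h$ has Lipschitz constant at most $N^2$. Hence $h(z(\tau))=h(z)(1+O(N^{-38}\tau))$, and

$$\theta(\tau)-\theta=\tau\,\big(D_y+O(N^{-25})\big)\big(1+O(N^{-2})\big).$$

This change is $O(N^{-6})$. By Lemma 4.1 it is nonnegative when $\theta\le2N^{-4}$ and nonpositive when $\theta\ge N^{-2}/2$. So $\theta(\tau)$ stays in $[N^{-4},N^{-2}]$.

The slacks (3.3) and (3.5) thus remain positive, and the point is interior exactly when both wall slacks are positive. The smaller wall slack, initially $y(1-|p|)$, increases with $\tau$. The other equals $y[1+|p|-\tau|p|(1+O(1/N))]$ and vanishes at

$$\tau^*=(1+1/|p|)(1+O(1/N))<3/p_0.$$

The trial $t=1$ corresponds to $\tau=\rho\bar\omega/y$, which is at least of order $N^{10}$, so it is rejected. Backtracking therefore returns $\tau\in[\nu\tau^*,\tau^*)$. Both (4.7) and (4.8) follow. ■

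It remains to keep the new point away from the middle of the groove, where $p$ is small and Lemma 4.1 does not apply.

**Theorem 4.4.** Suppose that one of the following holds.

(a) $\nu>1/2$, and $p_0=\nu-1/2$.

(b) $B=I$ and $\bar\omega$ are the same at all iterations, $h$ is a constant $\delta$, the number $\log_\nu(\varphi\bar\omega\gamma^2/\delta)$ is at distance at least $1/4$ from the integers, and $p_0=\nu(1-\nu^{1/4})/2$.

If $x^0\in T$, then the iterates stay in $T$, with level multipliers, as long as $z\le Z-1$. Each of these iterations satisfies

$$\|d_0\|\asymp\gamma,\qquad t\asymp N^{60}h(z),\qquad 0<z^+-z=O(N^{30}h(z)).$$

*Proof.* The initial multipliers are level. Assume that $x\in T$, that $\lambda$ is level, and that $z^+\le Z-1$.

In case (a), (4.7) gives

$$|p^+|\ge\nu(1+|p|)-|p|-O(1/N)\ge2\nu-1-O(1/N)\ge p_0.$$

In case (b), $y=\delta(1+O(N^{-2}))$ and $\rho=\varphi\gamma^2(1+O(1/N))$. Hence $\tau=t(\varphi\bar\omega\gamma^2/\delta)(1+O(1/N))$. Since $t$ is an integer power of $\nu$, the hypothesis gives $|1-1/\tau|\ge1-\nu^{1/4}-O(1/N)$. By (4.7),

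$$|p^+|=|p|\tau\,|1-1/\tau|+O(1/N)\ge\nu(1-\nu^{1/4})-O(1/N)\ge p_0.$$

In both cases $|p^+|<1$, because $x^+$ is interior. With (4.8), this proves that $x^+\in T$.

On $T$ all groove slacks are $O(N^{-63})$, hence smaller than $\beta$ and $1/\lambda^S$. Rule (R2) therefore gives level multipliers with $\lambda^*=\lambda^S$. By Lemma 4.2, all the numbers $\lambda_{0i}$ and $\varepsilon\|d_0\|^2$ are smaller than $\lambda^I$. Rule (R1) therefore gives level multipliers with $\lambda^*=\lambda^I$. This completes the induction, and the estimates follow from Lemmas 4.2 and 4.3. ■

The short steps are caused by the deflection. At each of these iterates the undeflected point $x+d_0$ is interior. Indeed, its groove slacks are $s_i(1-\lambda_{0i}/\lambda^*)>0$, and $d_0$ is too short to reach the constraints (3.5).

Case (a) uses only that the step is a fraction in $[\nu,1)$ of the step to the boundary. It therefore also covers a line search that goes a fixed fraction of the way, provided this fraction lies in $(1/2,1)$.

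## 5. Some particular problems of the family

**A floor that narrows.** Take $Z=J=N^2$, $\gamma=N^{-30}$, and

$$\ell_j(z)=N^{-72-j}\big(1-(1-1/N)(z-j)\big),\qquad j=0,\dots,N^2-1. \tag{5.1}$$

The line $\ell_j$ interpolates the strictly convex function $N^{-72-z}$ at $j$ and $j+1$. Thus $h=\ell_k$ on $[k,k+1]$, and (H1) holds.

Let $z\in[k,k+1]$, so that $h(z)\ge N^{-73-k}$.

* If $j\ge k+2$, then $\ell_j(z)\le N^{-72-j}(1+j-k)\le3N^{-74-k}\le h(z)/2$.
* If $j\le k-2$, then $\ell_j(z)\le-N^{-72-j}/2$, and so $|\ell_j'|\le-2\ell_j(z)$.
* If $j\ge k-1$, then $|\ell_j'|\le N^{-71-k}\le N^2h(z)$.

These three facts give (H2) and (H3).

**A flat floor.** Take $Z=4$, $J=1$, and

$$\ell_1(z)=\delta,\qquad 0<\delta\le N^{-70}. \tag{5.2}$$

Conditions (H1)–(H3) are immediate.

**The hypotheses of the convergence theorem.** In both cases $\Omega$ is a compact polytope with strictly feasible interior. At most one wall is active at any point. The other active constraints are either two floors of different slopes, or at most one bound on $z$ together with at most one floor or the bound on $y$. Among these constraints only the wall involves $\xi$, so the active gradients are independent.

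The edges of $\Omega$ have directions $(1,0,0)$, $(0,0,1)$, $(\pm1,1,0)$ or $(\pm\ell_j',\ell_j',1)$, with $|\ell_j'|<1$. None is orthogonal to $\nabla f=-\gamma(1,0,1)$. Hence $f$ is not constant on any face of positive dimension, and the only stationary points are the vertices. Assumptions 2.1–2.4 and 4.1 of [7] all hold.

**Theorem 5.1.** Fix the constants of the algorithm, with $\nu>1/2$. For every large $N$ there is a linear program with three variables and $m=5N^2+5$ constraints that has the following properties.

(i) It satisfies Assumptions 2.1–2.4 and 4.1 of [7]. Its coefficients are rationals with $O(m\log m)$ bits and absolute value at most $m^4$. The diameter of $\Omega$ is at most $m$.

(ii) There is a ball in $\Omega$ of radius $m^{-40}$, at distance at least $m^{-40}$ from the boundary, such that every run that satisfies A1–A3 and starts in this ball has

$$f(x^k)-f^*>\tfrac12\big(f(x^0)-f^*\big)\qquad\text{for all }k\le m^{m/21}.$$

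*Proof.* Use (5.1). Part (i) follows from the discussion above and the formulas for the data.

The point with $z=3/2$, $p=3/4$ and $\theta=N^{-3}$ has $y\asymp N^{-73}$. Within distance $2N^{-80}$ of it, $p$ and $\theta$ change by $O(N^{-7})$. This neighbourhood therefore lies in $T$. Since $N^{-80}\ge m^{-40}$, it contains the required ball.

Apply Theorem 4.4(a). Every step from a point of $T$ increases $z$ by less than $1/2$. So the first iterate with $z\ge Z/2-1$ has $z\le Z/2-1/2$. From there on $h(z)\le N^{-70-Z/2}$, and each step increases $z$ by $O(N^{-40-Z/2})\le N^{-Z/2}/2$. Thus $z^k\le Z/2$ for all $k\le N^{Z/2}$. We have

$$N^{Z/2}=N^{N^2/2}=m^{(1/20-o(1))m},$$

and (3.6) completes the proof. ■

The ball occupies an inverse polynomial fraction of the volume of $\Omega$. Hence the expected number of iterations from a uniformly random starting point is also $m^{\Omega(m)}$.

**Theorem 5.2.** Fix the constants of the algorithm and assume A1–A3. Suppose either that $\nu>1/2$, or that $\nu$ is arbitrary, $B=I$ and $\bar\omega$ is fixed. Fix a large $N$. There are $c,C>0$ and a finite set $\Gamma$ of rationals with the following property.

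For every $\delta\in(0,N^{-70}]$, Problem P with the floor (5.2) and a suitable $\gamma\in\Gamma$ has a ball of starting points, of radius $c\delta$, from which

$$f(x^k)-f^*>\tfrac12\big(f(x^0)-f^*\big),\qquad \|d_0^k\|\ge c,\qquad t^k\le C\delta\qquad\text{for all }k\le c/\delta.$$

*Proof.* If $\nu>1/2$, take $\gamma=N^{-30}$ and use Theorem 4.4(a). Otherwise, observe that $\log_\nu\gamma^2$ covers an interval of length 2 as $\gamma$ ranges over $[\nu N^{-30},N^{-30}]$. Choose a finite set $\Gamma$ of rationals in this range whose values $\log_\nu\gamma^2$ come within $1/4$ of every residue modulo 1. For each $\delta$, some $\gamma\in\Gamma$ then satisfies the hypothesis of Theorem 4.4(b).

Since $N$ is fixed, $T\cap\{z\le3/2\}$ contains a ball of radius $c\delta$. From a point of this ball each step increases $z$ by at most $C\delta$. Thus $z^k\le2=Z/2$ for $k\le1/(2C\delta)$. Now apply (3.6) and Theorem 4.4. ■

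The constraint matrix in Theorem 5.2 does not depend on $\delta$. For $\delta=2^{-L}$, the program and a point of the ball can be written with $O(L)$ bits, and the number of iterations is $\Omega(2^L)$.

We have not tried to optimize the powers of $N$. Two cases are not covered by our proofs. One is Theorem 5.1 for $\nu\le1/2$. The other is a version of the algorithm that normalizes the constraints or uses unequal weights, since the construction relies on rows of different lengths.

## 6. Including nonlinear constraints: a matching upper bound

We return to problem (1.1). Assume that $\Omega_0=\{x\in\Omega: f(x)\le f(x^0)\}$ is compact and that the gradients of $f$ and $g$ are Lipschitz on $R^n$. We keep A1. In place of A2 and A3 we require only the conditions of [7]:

$$\omega_1\le\omega_i\le\omega_2,\qquad 0<\lambda_i\le\lambda^S,\qquad \lambda_i\ge\lambda^I\ \text{ when }s_i\le\beta. \tag{6.1}$$

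*Definition 6.1.* The *regularity* $\chi$ of the problem is the largest number in $[0,1]$ such that

$$\Big\|\sum_i\mu_ia_i\Big\|^2+\sum_is_i\mu_i^2\ge\chi\|\mu\|^2\qquad\text{for all }x\in\Omega_0,\ \mu\in R^m.$$

By compactness, $\chi>0$ exactly when the active gradients are independent throughout $\Omega_0$. The next proof follows that of Lemma 4.5 in [7], keeping track of $\chi$. Constants may now depend on the constants of the algorithm, on $m$, on the Lipschitz constants, and on bounds for the gradients on $\Omega_0$. They do not depend on $\chi$.

**Theorem 6.2.** Let $\chi>0$. There are constants $c,C>0$ such that every step has $t\ge c\chi$ and, for every $\zeta>0$, the number of iterations with $\|d_0\|\ge\zeta$ is at most

$$C\,\frac{f(x^0)-f^*}{\chi\,\zeta^2}.$$

*Proof.* Let $A$ have columns $a_i$, and put $Q=A^tB^{-1}A+\operatorname{diag}(s_i/\lambda_i)$. Then $Q\succeq\chi\min\{1/\sigma_2,1/\lambda^S\}I$. From (2.2) and (2.3),

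$$Q\lambda_0=A^tB^{-1}\nabla f,\qquad Q\lambda_1=\omega,\qquad d_1^tBd_1\le\lambda_1^tQ\lambda_1=\omega^t\lambda_1.$$

Hence $\lambda_0$, $\lambda_1$ and $\|d_1\|^2$ are $O(1/\chi)$. Since $d_0=O(1)$, we have $\rho=O(1)$ and $\bar\lambda=O(1/\chi)$. The definition of $\rho$ and (2.5) give $\|d_0\|^2=O(\rho/\sqrt\chi)$. Therefore

$$\|d\|^2\le2\|d_0\|^2+2\rho^2\|d_1\|^2=O(\rho/\chi).$$

Let $0<t\le c_1\chi$, where $c_1$ is a small constant. By (2.4),

$$s_i(x+td)\ge s_i(1-t\bar\lambda_i/\lambda_i)+t\rho\omega_i-O(t^2\|d\|^2)>s_i(1-t\bar\lambda_i/\lambda_i).$$

This verifies the test on $s_i$ when $\bar\lambda_i<0$. It also verifies it when $\bar\lambda_i\ge0$ and $s_i\le\beta$, because then $t\bar\lambda_i\le\lambda^I\le\lambda_i$. A slack larger than $\beta$ stays positive, because $t\|d\|=O(c_1)$. The test on $f$ follows from (2.5) and $t\|d\|^2=O(c_1\|d_0\|^2)$.

So backtracking returns $t\ge\nu c_1\chi$, and $f$ decreases by at least $\eta\alpha\sigma_1\nu c_1\chi\|d_0\|^2$. Summing over the iterations gives the bound. ■

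**Corollary 6.3.** For the versions of the algorithm covered by Theorem 5.2, the dependence on $\chi$ in Theorem 6.2 is optimal. This holds for the step length and, at each fixed sufficiently small $\zeta$, for the number of iterations.

*Proof.* Consider the programs of Theorem 5.2. At any feasible point, the constraints with slack below $N^{-2}\delta$ comprise at most one wall, at most one bound on $z$, and at most one of the floor and the bound on $y$. Their gradients are independent and come from a fixed finite list.

Split $\mu$ into its part $\mu_{\rm near}$ on these constraints and its remaining part $\mu_{\rm far}$. With constants independent of $\delta$,

$$\|\mu_{\rm far}\|^2\le\frac{N^2}{\delta}\sum_is_i\mu_i^2,\qquad \|\mu_{\rm near}\|=O\big(\|A\mu\|+\|\mu_{\rm far}\|\big).$$

Thus $\chi\ge c\delta$. Taking $\mu$ with entries $1$ and $-1$ on two copies of the same constraint (3.2), at a point of $T\cap\Omega_0$, shows that $\chi=O(\delta)$.

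The number of constraints is fixed, and the gradients and the initial gap are bounded independently of $\delta$. During the iterations counted in Theorem 5.2 the multipliers are level, so they satisfy (6.1) with constants independent of $\delta$. That theorem therefore gives $\Omega(1/\chi)$ consecutive iterations, each with $t=O(\chi)$ and $\|d_0\|\ge c$. ■
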